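# Counting Swings to Find the VC Dimension of Simple Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

The number of examples needed to learn which coalitions win in a simple cooperative game is governed by the Vapnik-Chervonenkis (VC) dimension. Procaccia and Rosenschein showed that for $n$ players this dimension is $\binom{n}{\lfloor n/2\rfloor}$. Their upper bound is obtained by citing Sperner's theorem, which carries the whole difficulty.

In this paper we prove the formula from the definitions, by counting the *swings* of a single game in two ways. The proof uses no permutations, factorials, induction, or inequalities between binomial coefficients. The same count also determines the VC dimension of simple games without dummy players.

## 1 Introduction

An agent that observes some coalitions winning and others losing may wish to predict the fate of coalitions it has not yet seen. Procaccia and Rosenschein [8] studied this task in the Probably Approximately Correct (PAC) model. Their main theorem (Proposition 13 in [8]) states that the class $\mathcal C^*$ of simple games with $n$ players satisfies

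$$\text{VC-dim}(\mathcal C^*)=\binom{n}{\lfloor n/2\rfloor}.$$

The proof in [8] notes that a shattered family of coalitions is an antichain, and then invokes Sperner's theorem on the size of antichains. A self-contained proof must establish that bound too, and several ways to do so are known. In [9], an antichain is moved toward the middle layer, one layer at a time. In [2], the subsets are partitioned into symmetric chains by induction, and a recent variant [3] assigns weights to chains instead. The argument of [5] finds a largest antichain that is invariant under all permutations.

The simplest proof we know of is Lubell's [6]. It counts the $n!$ maximal chains, and the $k!(n-k)!$ of them that pass through a given set of size $k$. It then uses the factorial formula for $\binom nk$, and the fact that the central binomial coefficient is the largest.

In this paper we dispense with all four of these ingredients. In their place we use the fact that a coalition of size $k$ can drop a player in $k$ ways and gain one in $n-k$ ways. A *swing* is a step, adding one player, that takes a losing coalition to a winning one. Given a shattered family, we let its large members barely win and its small members barely lose, so that each has at least $\lceil n/2\rceil$ swings of its own. But no game has more swings than majority rule, which has $\lceil n/2\rceil$ for each coalition of size $\lfloor n/2\rfloor$.

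The extremal property of majority rule is classical. It belongs to the theory of the Banzhaf index [4], and the one-line proof that we include is standard in the analysis of Boolean functions [7, Section 2.3]. Connections between swings and antichains are also known. The identity of Ahlswede and Zhang [1] refines Lubell's inequality through a count of swings with binomial weights, and in [10] the analysis of monotone functions replaces a Sperner-type theorem for edges.

The closest argument, which we regard as folklore, applies the swing bound twice, once with the whole antichain winning and once with it losing. This is exact for even $n$, but loses a factor of $(n+1)/n$ for odd $n$. Our contribution is to label the antichain by size, so that one game gives the exact bound for both parities. We know of no earlier source for this step, although so short an argument may have been noticed before.

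Section 2 contains the definitions. Section 3 gives the proof, followed by an application to constrained games. Section 4 concludes.

## 2 Preliminaries

We define simple games and their swings, and then the VC dimension. No outside result will be needed.

### 2.1 Simple Games and Swings

Let $N=\{1,\dots,n\}$ be the set of players. A *coalition* is a subset of $N$. Given $v:2^N\to\{0,1\}$, a coalition $C$ *wins* if $v(C)=1$ and *loses* otherwise. The function $v$ is *monotone* if every superset of a winning coalition wins. It is a *simple game* if, in addition, $\emptyset$ loses and $N$ wins. We write $\mathcal C^*$ for the class of simple games.

**Definition 1.** An *edge* is a pair of coalitions $(A,B)$ in which $B$ is obtained from $A$ by adding one player. It is a *swing* of $v$ if $A$ loses and $B$ wins.

A coalition is *large* if it has more than $n/2$ players, and *small* otherwise. *Majority rule* is the game in which exactly the large coalitions win. An *antichain* is a family of coalitions none of which contains another. The *$k$-th layer* is the family of all coalitions of size $k$. Throughout,

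$$m=\lfloor n/2\rfloor,\qquad h=n-m=\lceil n/2\rceil .$$

### 2.2 The VC Dimension

**Definition 2.** A class $\mathcal C$ of games *shatters* a family $S$ of coalitions if, for each $T\subseteq S$, there is a game in $\mathcal C$ in which the winning members of $S$ are exactly those of $T$. The maximum size of a shattered family is denoted by $\text{VC-dim}(\mathcal C)$.

## 3 Results

The first subsection contains the entire proof of the main theorem. The second is an application, on which that proof does not depend.

### 3.1 Unconstrained Simple Games

One construction serves for both bounds. Given an antichain $S$ and a subfamily $T\subseteq S$, define

$$v_T(C)=1\iff C\in T,\ \text{ or } C \text{ properly contains a member of } S.$$

Every winner contains a member of $S$, so its proper supersets win, and $v_T$ is monotone. Because $S$ is an antichain, the winning members of $S$ are exactly those of $T$, and all proper subsets of members of $S$ lose.

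**Proposition 3.** *For every $n\ge2$,*

$$\text{VC-dim}(\mathcal C^*)=\binom nm .$$

*Proof.* For the lower bound, let $S$ be the $m$-th layer. Since $0<m<n$, every $v_T$ is a simple game, so $S$ is shattered.

For the upper bound, we first count the swings of an arbitrary monotone $v$. A coalition $C$ is the top of $|C|$ edges and the bottom of $n-|C|$ edges, so

$$\#\{\text{swings of }v\}=\sum_{\text{edges }(A,B)}\bigl(v(B)-v(A)\bigr)=\sum_{C\text{ wins}}\bigl(2|C|-n\bigr). \tag{1}$$

The term $2|C|-n$ is positive exactly when $C$ is large, so majority rule maximizes this sum. The swings of majority rule are the $h\binom nm$ edges going up from the $m$-th layer.

Now let $S$ be shattered. It is an antichain, since no game lets a coalition win while a superset loses. Let $T$ consist of the large members of $S$. At a large $A\in S$, all $|A|\ge h$ edges going down are swings of $v_T$. At a small $A\in S$, all $n-|A|\ge h$ edges going up are swings of $v_T$. No edge joins two members of $S$, so

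$$h\,|S|\ \le\ \#\{\text{swings of }v_T\}\ \le\ h\binom nm. \tag{2}$$

Dividing by $h$ completes the proof. □

**Remark 4.** The condition $n\ge2$ is implicit in [8]: for $n=1$ there is only one simple game, and the dimension is $0$. If the function under which every coalition loses is also admitted, then for $n=1$ the family $\{N\}$ is shattered and the formula holds there too. Our upper bound applies to any class of monotone functions, for every $n\ge1$.

### 3.2 Constrained Simple Games

Player $i$ is a *dummy* if no edge that adds $i$ is a swing. Let $\mathcal C_d^*$ be the class of simple games without dummies. Proposition 20 of [8] bounds its VC dimension from below by $\binom{n-1}{\lfloor (n-1)/2\rfloor}$. The case of equality in (2), which recovers the known description of the largest antichains [9], leads to the exact value.

**Proposition 5.** *For every $n\ge2$,*

$$\text{VC-dim}(\mathcal C_d^*)=\binom nm-1 .$$

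*Proof.* For the lower bound, let $S$ be the $m$-th layer. In each game $v_T$, all coalitions above this layer win and all coalitions below it lose. If $i$ is a dummy of $v_T$, it follows that $T=\{C\in S: i\notin C\}$, and so $|T|=\binom{n-1}{m}$. Fix $D\in S$. A labeling of $S\setminus\{D\}$ has two extensions to $S$, with different numbers of winners. At least one of them therefore gives a game without dummies, and $S\setminus\{D\}$ is shattered.

For the upper bound, suppose that $\mathcal C_d^*$ shatters a family $S$ of size $\binom nm$. We claim that $S$ is a layer. Both inequalities in (2) are equalities, so every member of $S$ has size $m$ or $h$, and every swing of $v_T$ has an end in $S$. For even $n$ this proves the claim.

For odd $n$, majority rule is the only maximizer of (1), so it equals $v_T$. Hence every edge between layers $m$ and $h$ has exactly one end in $S$. Two coalitions of size $m$ that differ by an exchange of players are both joined to their union by an edge, so either both or neither belong to $S$. Such exchanges connect the $m$-th layer, so $S$ contains all of this layer or none of it. The claim now follows from the size of $S$.

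Say that $S$ is the $k$-th layer, and take a game in $\mathcal C_d^*$ in which a member of $S$ wins exactly when it omits player $1$. Let $C$ be any coalition omitting player $1$. If $|C|\ge k$, then $C$ contains a winning member of $S$, and wins. If $|C|<k$, then $C\cup\{1\}$ lies in a losing member of $S$, and loses. In neither case is $(C,C\cup\{1\})$ a swing. Thus player $1$ is a dummy, a contradiction. □

## 4 Conclusions

The VC dimension of simple games follows from one construction and one count of edges. The gain over Lubell's proof lies in what the argument requires. The symbol $\binom nm$ enters only as the number of coalitions of size $m$: it is never evaluated, nor compared with another binomial coefficient. Sperner's theorem and the maximality of the central coefficient both follow from (2), since that inequality holds for every antichain and each layer is an antichain.

For a reader who takes the facts about permutations and binomial coefficients for granted, Lubell's argument remains at least as short. It also yields the stronger LYM inequality, which we do not obtain and which the VC dimension does not require.

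## References

[1] R. Ahlswede and Z. Zhang. An identity in combinatorial extremal theory. *Advances in Mathematics*, 80(2):137–151, 1990.

[2] N. G. de Bruijn, C. van Ebbenhorst Tengbergen, and D. Kruyswijk. On the set of divisors of a number. *Nieuw Archief voor Wiskunde (2)*, 23:191–193, 1951.

[3] Y. Dillies, M. Johnson, and A. Kowalska. A generalisation of Sperner's theorem using weighted chain decomposition. arXiv:2509.26493, 2025.

[4] P. Dubey and L. S. Shapley. Mathematical properties of the Banzhaf power index. *Mathematics of Operations Research*, 4(2):99–131, 1979.

[5] R. Freese. An application of Dilworth's lattice of maximal antichains. *Discrete Mathematics*, 7:107–109, 1974.

[6] D. Lubell. A short proof of Sperner's lemma. *Journal of Combinatorial Theory*, 1(2):299, 1966.

[7] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[8] A. D. Procaccia and J. S. Rosenschein. Learning to identify winning coalitions in the PAC model. In *Proceedings of the Fifth International Joint Conference on Autonomous Agents and Multiagent Systems*, 2006.

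[9] E. Sperner. Ein Satz über Untermengen einer endlichen Menge. *Mathematische Zeitschrift*, 27:544–548, 1928.

[10] G. Yehuda and A. Yehudayoff. Slicing the hypercube is not easy. arXiv:2102.05536, 2021.
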